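\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\pmin}{\pi^{\mathsf{min}}}

\begin{document}

\title{\textbf{Does Invariant Risk Minimization Need Uniform Convergence?\\ A Penalty Gap Perspective}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahuja, Wang, Dhurandhar, Shanmugam and Varshney showed that empirical invariant risk minimization (IRM) comes within $\sqrt{\epsilon}$ of the invariant predictor after $\mathcal{O}(\epsilon^{-2}\log(|\HH|/\delta))$ samples, even when confounders or anti-causal variables are present. We give a self-contained proof that consists of three displayed formulas and a union bound. Under their assumptions, every predictor far from the target has IRM penalty at least $1$. A single exponential moment then rules such predictors out, and there is no need to estimate the penalty accurately. The argument keeps the original constant, removes the factor $\epsilon^{-2}$, and applies unchanged to polynomial models. We also show that one normalization in the original statement must be read as it is used in the original proof.
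\end{abstract}

\section{Introduction}

A regression model trained to predict the severity of an illness will readily use the prescribed dose, which is an effect of the illness. It then fails in a hospital that prescribes differently. Invariant risk minimization (IRM) \cite{arjovsky} tries to prevent this by penalizing predictors that could be improved by rescaling in some training environment.

The main theorem of Ahuja et al.\ \cite[Proposition 5]{ahuja} shows that this works with finite data, in linear models where empirical risk minimization (ERM) remains biased with infinite data. Their proof passes through an intermediate population problem. It locates the feasible points of that problem, proves that the empirical penalty is uniformly accurate to within $\epsilon/2$, and transfers feasibility from one problem to the other. For polynomial models, it also lifts the latent generative model to tensor powers. How much of this is needed? Our answer has two parts.

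\textbf{1) Linear case.} A predictor at distance at least $\sqrt{\epsilon}$ from the target has penalty at least $1$. We bound directly the chance that its empirical penalty falls to $1/2$ (Proposition~\ref{prop:main}). This dispenses with the intermediate problem, the uniform deviation bound and the transfer, and it invokes no concentration theorem. The whole proof is equations \eqref{eq:gap}--\eqref{eq:tail}.

\textbf{2) Polynomial and covariate shift cases.} The proof never mentions latent variables, so the polynomial case follows by renaming the features (Proposition~\ref{prop:poly}). The same moment bound gives the covariate shift result of \cite{ahuja} (Proposition~\ref{prop:cov}). Table~\ref{tab} compares the two analyses.

\begin{table}[h]
\caption{Empirical IRM with confounders or anti-causal variables. $\HH$: finite hypothesis class, $\epsilon$: squared distance to the target, $\delta$: failure probability, $L'$: bound on the gradient of the loss.}
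\label{tab}
\begin{center}
\def\arraystretch{1.4}
\begin{tabular}{||l|c|c||}
\hline
 & \textbf{Ahuja et al.\ \cite{ahuja}} & \textbf{This work}\\ \hline\hline
Sample complexity & $\frac{16L'^4}{\epsilon^2}\log\frac{2|\HH|}{\delta}$ & $16L'^4\log\frac{|\HH|}{\delta}$\\ \hline
Slack in the constraint & $\epsilon/2$ & any value up to $1/2$\\ \hline
Control of the penalty & uniform, to within $\epsilon/2$ & lower tail at far predictors\\ \hline
Probabilistic input & Hoeffding's inequality & Markov's inequality\\ \hline
Polynomial models & lift the latent model & rename the features\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Related Works}

\textbf{IRM based works.} Arjovsky et al.\ \cite{arjovsky} introduced the gradient penalty, an unbiased estimate of it by products of independent gradients, and a population guarantee for linear models. The finite sample theorem treated here is from \cite{ahuja}. We follow the corrected arXiv version and its numbering, and we know of no other proof of that statement. Limitations of IRM are studied in \cite{rosenfeld,kamath}. Finite sample guarantees for other invariance criteria, under different assumptions, appear in \cite{parulekar,fan,patel}. The last of these assumes a margin between invariant and non-invariant candidates, which plays the role of our gap.

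\textbf{Sources of the proof ideas.} The eigenvalue calculation in \eqref{eq:gap} comes from the proof of \cite[Proposition 11]{ahuja}, where it is used to refute the inequality $R'(\Phi)\le\epsilon$. The unit gap is implicit there, but the sampling argument does not use it. Adding up the survival probabilities of bad hypotheses is the Occam argument of Blumer et al.\ \cite{blumer}. The exponential moment method is Chernoff's \cite{chernoff}, and bounding the exponential by a chord is the first step of Hoeffding's proof \cite{hoeffding}. Our contribution is to organize the proof around the gap, after which the signs in one power series replace the rest of Hoeffding's argument.

\section{Sample Complexity of Invariant Risk Minimization}

\subsection{Invariant Risk Minimization}

There are $m$ training environments. Environment $e$ has probability $\pi^e$ and a distribution $\Pp^e$ of features and labels $(X,Y)$, with expectation $\E^e$. We use the square loss, so a predictor $\Phi$ has risk $R(\Phi)=\sum_e\pi^e\E^e(\Phi(X)-Y)^2$. Its gradient and its IRM penalty are
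\[
g_\Phi(x,y)=\frac{\partial}{\partial w}\big(w\Phi(x)-y\big)^2\Big|_{w=1}=2\Phi(x)\big(\Phi(x)-y\big),
\qquad
R'(\Phi)=\sum_e\pi^e\big(\E^e g_\Phi\big)^2 .
\]

\textbf{Empirical IRM.} The dataset $D$ consists of $k=|D|/2$ independent pairs. Each pair is obtained by drawing $e\sim\pi$ and then two independent points $(x_i,y_i),(\tilde x_i,\tilde y_i)$ from $\Pp^e$. This is the distribution to which the proofs in \cite{ahuja} apply Hoeffding's inequality. Points that are drawn singly and paired afterwards are covered by Proposition~\ref{prop:single}. The empirical penalty
\[
\hat R'(\Phi)=\frac1k\sum_{i=1}^k g_\Phi(x_i,y_i)\,g_\Phi(\tilde x_i,\tilde y_i)
\]
is an average of i.i.d.\ terms with mean $R'(\Phi)$. Let $\hat R$ be the average loss on $D$. ERM minimizes $\hat R$ over a class $\HH$. Empirical IRM with slack $\tau$, written EIRM($\tau$), minimizes $\hat R$ over those $\Phi\in\HH$ with $\hat R'(\Phi)\le\tau$. We call these predictors \emph{feasible}.

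\subsection{Distributional Shift with Confounders or Anti-Causal Variables}

In this subsection we identify a vector $\Phi\in\mathbb{R}^n$ with the predictor $x\mapsto\Phi^\T x$.

\begin{assumption}\label{as:model}\textbf{Linear model.}
In every environment, $X$ and $Y$ have finite second moments, $Y=\theta^\T X+\eta$ with $\E^e[\eta\,\theta^\T X]=0$, and $\pi^e\ge\pmin>0$.
\end{assumption}

The model of \cite[Assumption 5]{ahuja} has $Y=\gamma^\T Z_1+\eta$, $X=S(Z_1,Z_2)$ and $\tilde SX=Z_1$. All variables are bounded, and $\eta$ is centered and independent of $Z_1$. The variable $Z_2$ may depend arbitrarily on $Z_1$ and $\eta$. This model has the form above with $\theta=\tilde S^\T\gamma$, the invariant predictor, because $\theta^\T X=\gamma^\T Z_1$.

The normalization of $\pmin$ needs a comment. In \cite{ahuja} the assumption is printed as $\pi^e\ge\pmin/m$, but the proof uses $\pi^e\ge\pmin$. We follow the proof. Section~\ref{sec:norm} shows that with the printed normalization the theorem is false in general, and that our argument still proves it when $\epsilon\le1/m$.

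\begin{assumption}\label{as:class}\textbf{Inductive bias.}
The class $\HH\subset\mathbb{R}^n$ is finite and contains $\theta$. There are $\omega,L'>0$ such that every $\Phi\in\HH$ satisfies $\|\Phi\|^2\ge\omega$ and, almost surely, $|g_\Phi|\le L'$.
\end{assumption}

Such an $L'$ exists whenever $X$ and $Y$ are bounded. Let $Q(u)$ be the $n\times m$ matrix whose $e$-th column is $\E^e[XX^\T]u-\E^e[X\eta]$. Fix $\epsilon\in(0,1)$. The next condition is \cite[Assumption 7]{ahuja}.

\begin{assumption}\label{as:eig}\textbf{Diverse environments.}
If $\|u\|^2\ge\epsilon$, then $\lambda_{\mathsf{min}}\big(Q(u)Q(u)^\T\big)\ge\frac{1}{4\pmin\omega}$.
\end{assumption}

\begin{proposition}\label{prop:main}
Let $\delta\in(0,1)$ and $\tau\in(0,\frac12]$, and suppose Assumptions \ref{as:model}--\ref{as:eig} hold.
\begin{itemize}
\item[(a)] If $|D|\ge16L'^4\log\frac{|\HH|}{\delta}$, then with probability at least $1-\delta$ every feasible $\Phi$, and hence every solution of EIRM($\tau$), satisfies $\|\Phi-\theta\|^2<\epsilon$.
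\item[(b)] If $|D|\ge\frac{4L'^4}{\tau^2}\log\frac{|\HH|}{\delta}$, then with probability at least $1-\delta$ the same conclusion holds and $\theta$ is feasible, so a solution exists.
\end{itemize}
\end{proposition}

\textbf{Proof Sketch.} The vector of mean gradients of $\Phi$ is $2Q(\Phi-\theta)^\T\Phi$. When $\Phi$ is far from $\theta$, the constants in the three assumptions cancel and give $R'(\Phi)\ge1$. Such a $\Phi$ is feasible only if an average of bounded i.i.d.\ terms with mean at least $1$ drops to $1/2$, which is exponentially unlikely. The full proof is in Section~\ref{sec:proofs}.

\textbf{Implications of Proposition~\ref{prop:main}.}
\textbf{1. The original theorem.} Proposition 5 of \cite{ahuja} states that if $|D|>\frac{16L'^4}{\epsilon^2}\log\frac{2|\HH|}{\delta}$, then with probability at least $1-\delta$ every solution $\hat\Phi$ of EIRM($\epsilon/2$) has $\|\hat\Phi-\tilde S^\T\gamma\|^2\le\epsilon$. This follows from part (a) with $\tau=\epsilon/2$. Part (b) adds the existence of a solution at that sample size.

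\textbf{2. The role of $\epsilon$.} With $\tau=1/2$, neither sample size involves $\epsilon$. This does not give arbitrary accuracy for free. Since $\theta^\T Q(0)=0$, any fixed model violates Assumption~\ref{as:eig} once $\epsilon$ is small enough. The accuracy is paid for in that assumption, and need not be paid for again in samples.

\medskip
We turn to the polynomial model of \cite{ahuja}, in which the equation for the label becomes $Y=\gamma^\T\zeta_p(Z_1)+\eta$, with $\zeta_p(z)=(z,z^{\otimes2},\dots,z^{\otimes p})$.

\begin{proposition}\label{prop:poly}
In the polynomial model with $\pi^e\ge\pmin$, let $\theta=\mathsf{diag}(\tilde S,\dots,\tilde S^{\otimes p})^\T\gamma$. If Assumptions \ref{as:class} and \ref{as:eig} hold for the features $\zeta_p(X)$, then so do the conclusions of Proposition~\ref{prop:main}.
\end{proposition}

This gives \cite[Proposition 6]{ahuja}. For $n,p\ge2$ the vector $\zeta_p(X)$ has repeated coordinates, so $Q(u)$ has equal rows and Assumption~\ref{as:eig} cannot hold. Listing each monomial once removes this obstruction. Our proof allows that change, since it applies to any bounded feature map whose span contains the signal $\gamma^\T\zeta_p(Z_1)$.

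\subsection{Covariate Shift}

The same tools give \cite[Proposition 4]{ahuja}, which follows from the next statement with $\tau=\epsilon$. The predictors here need not be linear.

\begin{proposition}\label{prop:cov}
Let $\HH$ be finite, with losses bounded by $L$ and gradients bounded by $L'$. Suppose $f\in\HH$ satisfies $\E^e[Y|X]=f(X)$ for all $e$. Let $\nu,\tau>0$ and $\delta\in(0,1)$. Then, with probability at least $1-\delta$, every solution $\hat\Phi$ satisfies $R(f)\le R(\hat\Phi)\le R(f)+\nu$
\begin{itemize}
\item for ERM, if $|D|\ge\frac{8L^2}{\nu^2}\log\frac{|\HH|}{\delta}$;
\item for EIRM($\tau$), if $|D|\ge\max\big\{\frac{8L^2}{\nu^2}\log\frac{2|\HH|}{\delta},\ \frac{4L'^4}{\tau^2}\log\frac2\delta\big\}$.
\end{itemize}
\end{proposition}

\section{Conclusion}

The finite sample guarantee of \cite{ahuja} rests on one fact: the target has penalty $0$ and far predictors have penalty at least $1$. Using this fact directly shortens the proof and improves the bound. We have treated finite classes, the setting of the main theorem, and have not revisited the covering number extensions in the supplement of \cite{ahuja}.

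\section{Supplement}

\subsection{Proofs for the Propositions}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}(a)]
Fix $\Phi\in\HH$ such that $u=\Phi-\theta$ has $\|u\|^2\ge\epsilon$. Since $\Phi^\T X-Y=X^\T u-\eta$, the number $\E^eg_\Phi$ is the $e$-th entry of $2Q(u)^\T\Phi$. The three assumptions give
\begin{equation}\label{eq:gap}
R'(\Phi)\ \ge\ 4\pmin\|Q(u)^\T\Phi\|^2\ \ge\ \|\Phi\|^2/\omega\ \ge\ 1 .
\end{equation}
Put $V_i=g_\Phi(x_i,y_i)g_\Phi(\tilde x_i,\tilde y_i)/L'^2$ and $a=1/(2L'^2)$. Then $|V_i|\le1$ and $\E V_i\ge2a$. On $[-1,1]$ the convex function $\exp(-av)$ lies below its chord $\cosh a-v\sinh a$. Hence
\begin{equation}\label{eq:mom}
\E\exp(-aV_i)\ \le\ \cosh a-2a\sinh a\ =\ \sum_{j\ge0}\frac{1-4j}{(2j)!}\,a^{2j}\ \le\ 1-\tfrac32a^2 .
\end{equation}
If $\Phi$ is feasible, then $\hat R'(\Phi)\le\frac12$, that is, $\sum_iV_i\le ka$. By Markov's inequality for $\exp(-a\sum_iV_i)$ and independence,
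\begin{equation}\label{eq:tail}
\Pp(\Phi\text{ is feasible})\ \le\ \exp(ka^2)\big(1-\tfrac32a^2\big)^k\ \le\ \exp\Big(-\frac{ka^2}{2}\Big)\ =\ \exp\Big(-\frac{|D|}{16L'^4}\Big)\ \le\ \frac{\delta}{|\HH|}.
\end{equation}
Summing over the at most $|\HH|-1$ such $\Phi$ completes the proof.
\end{proof}

This proves the main theorem of \cite{ahuja}. The remaining proofs concern the additional statements.

\begin{proof}[Proof of Proposition~\ref{prop:main}(b)]
Define $V_i$ as above with $\Phi=\theta$, and put $b=\tau/L'^2$. Since $\E^eg_\theta=-2\E^e[\eta\,\theta^\T X]=0$, we have $\E V_i=0$. The chord now gives $\E\exp(bV_i)\le\cosh b\le\exp(b^2/2)$, the last step because $(2j)!\ge2^jj!$. By Markov's inequality,
\begin{equation}\label{eq:feas}
\Pp\big(\hat R'(\theta)>\tau\big)=\Pp\Big(\sum_iV_i>kb\Big)\le\exp\Big(-\frac{kb^2}{2}\Big)=\exp\Big(-\frac{|D|\tau^2}{4L'^4}\Big).
\end{equation}
This is at most $\delta/|\HH|$. As $\tau\le\frac12$, the bound \eqref{eq:tail} also applies, and the total failure probability is at most $\delta$.
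\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
From $Z_1=\tilde SX$ we get $Z_1^{\otimes i}=\tilde S^{\otimes i}X^{\otimes i}$, so $\theta^\T\zeta_p(X)=\gamma^\T\zeta_p(Z_1)$. This variable is independent of the centered noise $\eta$. Thus $(\zeta_p(X),Y)$ satisfies Assumption~\ref{as:model}, and Proposition~\ref{prop:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
The conditional mean $f$ minimizes $R$. Fix $\Phi\in\HH$ with $R(\Phi)>R(f)+\nu$. Let $V_i$ be the average of $[(\Phi(x)-y)^2-(f(x)-y)^2]/L$ over the two points of pair $i$, and put $a=\nu/(2L)$. Then $|V_i|\le1$ and $\E V_i\ge2a$, which is all that \eqref{eq:mom} uses. Therefore
\[
\Pp\big(\hat R(\Phi)\le\hat R(f)\big)\le\E\exp\Big(-a\sum_iV_i\Big)\le\exp\Big(-\frac{3ka^2}{2}\Big)\le\exp\Big(-\frac{|D|\nu^2}{8L^2}\Big).
\]
A union bound proves the claim for ERM. For EIRM the same union bound costs at most $\delta/2$, and it remains to check that $f$ is feasible. Conditioning on $X$ gives $\E^eg_f=0$. So \eqref{eq:feas}, which is valid for every $\tau>0$, applies to $f$ and costs at most another $\delta/2$.
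\end{proof}

\subsection{Extension: Points Drawn Singly}

In \cite{ahuja} the data are first described as i.i.d.\ points, each with its own environment $e\sim\pi$. Consecutive points within an environment are then paired, and the environment counts $n_e$ are assumed to be even. These pairs do not have exactly the i.i.d.\ law used in the proofs there, but Jensen's inequality accounts for the difference. When $n_e$ is odd we leave one point unpaired. In all cases, $\hat R'$ is the sum over the pairs divided by $k=|D|/2$.

\begin{proposition}\label{prop:single}
Suppose the points are drawn singly. Under the hypotheses of either part of Proposition~\ref{prop:main}, the probability that all $n_e$ are even and the conclusion of that part fails is at most $\delta$. With no parity restriction, parts (a) and (b) hold once their sample sizes are increased by $4mL'^2$ and $2mL'^2/\tau$, respectively.
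\end{proposition}

\begin{proof}
Let $W=\sum_iV_i$, with $V_i$ as in the proof of Proposition~\ref{prop:main}. For $t\in\{-a,b\}$, let $\psi_e$ be the mean of $\exp(tV_i)$ for a pair from environment $e$. The bounds \eqref{eq:tail} and \eqref{eq:feas} use the sampling scheme only through $\E\exp(tW)\le(\sum_e\pi^e\psi_e)^k$. Given the environments of all the points, the pairs are independent, so the conditional mean of $\exp(tW)$ is $\prod_e\psi_e^{\lfloor n_e/2\rfloor}$. Since the environments are i.i.d., Jensen's inequality gives
\[
\E\prod_e\psi_e^{n_e/2}=\Big(\sum_e\pi^e\sqrt{\psi_e}\Big)^{2k}\le\Big(\sum_e\pi^e\psi_e\Big)^k .
\]
The right side therefore bounds $\E[\exp(tW)\mathbf{1}\{\text{all }n_e\text{ even}\}]$, which proves the first claim. In general $\psi_e\ge\exp(-|t|)$, so the floors cost a factor of at most $\exp(m|t|/2)$. This factor is $\exp(m/(4L'^2))$ in \eqref{eq:tail} and $\exp(m\tau/(2L'^2))$ in \eqref{eq:feas}, and the additional samples cancel it.
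\end{proof}

\subsection{On the Normalization of $\pmin$}\label{sec:norm}

Suppose only that $\pi^e\ge\pmin/m$, as printed in \cite{ahuja}. Then \eqref{eq:gap} becomes $R'(\Phi)\ge1/m$. Taking $a=1/(2mL'^2)$ in the proof shows that a far predictor has $\hat R'(\Phi)\le1/(2m)$ with probability at most $\exp(-|D|/(16m^2L'^4))$. This proves the printed statement for all $\epsilon\le1/m$.

Some restriction of this kind is necessary, because duplicating environments enlarges $QQ^\T$ without changing the law of the observations. Let $s=1/10$, and take $m=10^4$ identical, equally likely environments, with $\pmin=1$. In each of them let $X=Z_1=s$, $Z_2=0$ and $Y=X+\eta$, where $\eta=\pm s$ with equal probability. Thus $\theta=1$. Take $\HH=\{1,2\}$, $\omega=\epsilon=1/2$ and $\delta=1/5$.

Here $Q(u)Q(u)^\T=ms^4u^2=u^2$, so Assumption~\ref{as:eig} holds. We may take $L'=8s^2$, and then a single pair exceeds the required sample size $64L'^4\log20<1$. Both predictors are always feasible, since $L'^2<\epsilon/2$. With probability $1/4>\delta$ both labels equal $2s$. In that case the unique solution of EIRM($\epsilon/2$) is $\hat\Phi=2$, and $|\hat\Phi-\theta|^2=1>\epsilon$.

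\end{document}
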